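# Tilted Perturbation Bootstrap at Exponentially Small Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Gregory and Lahiri [*Ann. Statist.* **47** (2019) 2080–2116] showed that a recentred perturbation bootstrap is second-order correct for the adaptive Lasso, even with exponentially many covariates. Their error bounds are absolute, whereas simultaneous inference on $p$ coefficients requires small relative error at levels of order $1/p$. For the bootstrap-$t$, such accuracy is known when $\log p=o(n^{1/2})$. We consider one coefficient in a linear regression with a fixed number of regressors. The observations are independent and light-tailed, but need not be identically distributed, and the errors have an absolutely continuous component. We centre the perturbation weights by empirical likelihood tilting and bootstrap the signed root of the empirical likelihood ratio. The resulting p-value, subject to a mild floor, satisfies
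$$\mathbf P(\hat p\le\alpha)=\alpha\{1+O(n^{-3/2}\sqrt{\log(1/\alpha)})\}$$
under the null hypothesis. For bounded data this holds down to $\alpha=e^{-cn}$, so the relative error is $O(n^{-1})$ even in the large deviation range. For bounded regressors and sub-Gaussian errors it holds down to $\alpha=e^{-cn/\log n}$. Impossibility results show in what sense both ranges have optimal order. A closed-form p-value has the same accuracy. For bounded data, the result gives simultaneous inference on $e^{cn}$ coefficients after consistent selection of a model of bounded size.

## 1 Introduction

We study the regression model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with independent observations whose error distributions are unknown and may vary with $i$. When there are many candidate covariates, a common strategy is to select a few by the adaptive Lasso (Alasso) of Zou (2006) and to assess uncertainty by resampling.

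Minnier, Tian and Cai (2011) proposed resampling by attaching random weights to the terms of the Alasso criterion. Das, Gregory and Lahiri (2019), referred to below as DGL, found that this perturbation bootstrap is not second-order correct, because the perturbed score is not centred. After recentring, they obtained errors $O_p(n^{-1})$ for $p\le n$ and $o_p(n^{-1/2})$ for $p>n$, for a fixed number of contrasts. The number $p$ of covariates may grow exponentially.

For simultaneous inference DGL use Bonferroni's inequality and add up the absolute errors. This controls the few nonzero coefficients. It gives no information about a test at level $\alpha/p$ when $p$ is exponentially large, which is the level needed to examine every covariate. Such a test requires a bound on the *relative* error $\mathbf P(\hat p\le\alpha)/\alpha-1$ for very small $\alpha$.

Fan, Hall and Yao (2007) asked how many simultaneous tests can be calibrated in this sense. For means they obtained $\log p=o(n^{1/3})$ with the Normal approximation and $\log p=o(n^{1/2})$ with the bootstrap-$t$.

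We show that a suitable perturbation bootstrap reaches $\log p=cn$ for bounded data, and remains accurate to higher order throughout. The score is centred by changing the means of the perturbation weights, and the statistic is the signed root of Owen's (1991) empirical likelihood ratio. Suppose that the number of regressors is fixed, the data are bounded, and the errors have an absolutely continuous component. Then Theorem 5.1 gives
$$\left|\frac{\mathbf P(\hat p\le\alpha)}{\alpha}-1\right|\le C\frac{\sqrt{\log(1/\alpha)}}{n^{3/2}},\qquad e^{-cn}\le\alpha\le1/3 .\tag{1.2}$$
The error is $O(n^{-3/2})$ at conventional levels and $O(n^{-1})$ at all these levels. The design may be fixed and the errors heteroscedastic. For tails of order $\exp(-|\epsilon|^\kappa)$, the exponent $cn$ becomes $cn/(\log n)^{2/\kappa}$, and Theorem 4.1 shows that this logarithm cannot be removed. Theorem 5.2 shows that the test agrees to first order with the heteroscedasticity-robust $t$-test. Corollary 5.1 gives the application to the Alasso. It requires a selected model of bounded size, whereas DGL allow that size to grow.

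We now describe the closest earlier work. Resampling from a tilted empirical distribution goes back to Efron (1981) and DiCiccio and Romano (1990); see also Brown and Newey (2002). At a fixed level and for iid data, Lee and Young (2003) obtained error $O(n^{-3/2})$ in this way. Fixed-level refinements of empirical likelihood are due to DiCiccio and Romano (1989), DiCiccio, Hall and Romano (1991) and, in regression, Chen (1994). Thus the resampling scheme is known. Our contribution is its accuracy in the far tail.

Relative errors of the bootstrap in moderate deviation ranges were studied by Jing, Feuerverger and Robinson (1994), Field, Robinson and Ronchetti (2008), and Liu and Shao (2014). Recent work on high-dimensional maxima and rectangles includes Koike (2026) and the preprints arXiv:2612.11551 and arXiv:2612.20356. Kitamura (2001) treats large deviations of empirical likelihood on the logarithmic scale. Large deviation accuracy comparable to (1.2) is known in parametric models, through the $r^*$ statistic of Barndorff-Nielsen (1986); see Jensen (1992) and Skovgaard (1996). We know of no earlier counterpart for the nonparametric bootstrap.

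Our closed-form statistic is an $r^*$ for the dual likelihood of Mykland (1995), and resembles the empirical adjustment of Severini (1999). The proof uses a mixture change of measure, as in Lai and Siegmund (1977), and a signed-root decomposition in the spirit of Bickel and Ghosh (1990).

Section 2 defines the procedure and Section 3 states the assumptions. Section 4 contains the impossibility results and Section 5 the main results. The proofs are in Section 6, and Section 7 concludes.

## 2 The tilted perturbation bootstrap

Let $x_i=(x_{i1},z_i')'\in\mathbb R^d$ and $\beta=(\theta,\eta')'$. We test $H_0:\theta=\theta_0$ against $\theta>\theta_0$. Other linear contrasts reduce to this case by reparametrization. Write $\phi$ for the standard Normal density, $\bar\Phi$ for its upper tail, and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

The profile empirical likelihood statistic and its signed root are
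$$\ell=\inf_\eta\sup_\lambda\sum_{i=1}^n\log\{1+\lambda'x_i(y_i-\theta_0x_{i1}-z_i'\eta)\},\qquad R=\operatorname{sgn}(\hat\theta-\theta_0)\sqrt{2\ell}.\tag{2.1}$$
Here $\hat\theta$ is the least squares estimator, computed with a generalized inverse if necessary. The logarithm of a nonpositive number is $-\infty$, and $0\cdot\infty=0$. At the saddle point $(\hat\lambda,\hat\eta)$ put
$$e_i=y_i-\theta_0x_{i1}-z_i'\hat\eta,\qquad w_i=(1+\hat\lambda'x_ie_i)^{-1}.$$
Then $\sum w_i=n$ and $\sum w_ix_ie_i=0$.

Let $G^*=(G_1^*,\dots,G_n^*)$ be multinomial with $n$ trials and probabilities $w_i/n$. The perturbed score $\sum G_i^*x_ie_i$ has conditional mean zero. Let $R(G^*)$ be (2.1) with observation $i$ counted $G_i^*$ times. The *bootstrap p-value* is
$$\hat p^{B}=\max\{\mathbf P_*(R(G^*)\ge R),\ \bar\Phi(R)/n\}.\tag{2.2}$$
It can be computed from untilted weights by importance sampling.

**Proposition 2.1.** *If $G$ is multinomial with $n$ trials and equal probabilities, then*
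$$\mathbf P_*(R(G^*)\ge R)=\mathbf E_*\Big[\mathbf 1\{R(G)\ge R\}\prod_iw_i^{G_i}\Big].$$

There is also a version without resampling. Define
$$J=\frac1n\sum w_i^2e_i^2x_ix_i',\qquad B=\frac1n\sum w_i^2x_iz_i',\qquad W=\frac1n\sum w_iz_iz_i',$$
$$H=B'J^{-1}B-\frac1n\sum w_i^2(\hat\lambda'x_i)^2z_iz_i',$$
$$U=\frac{\det W\,\sum_i(w_i-1)\log w_i}{\sqrt n\,\hat\lambda_1(\det J\det H)^{1/2}},\qquad R^\dagger=R+\frac1R\log\frac UR.\tag{2.3}$$
Empty determinants equal one. The *analytic p-value* is
$$\hat p^{A}=\max\{\bar\Phi(R^\dagger),\ \bar\Phi(R)/n\}.\tag{2.4}$$
If the saddle point does not exist uniquely, or a formula is undefined, the p-value is set to $\bar\Phi(R)$. The floor $\bar\Phi(R)/n$ protects against irregular samples and can be omitted for bounded data (Remark 5.2).

## 3 Assumptions

The pairs $(x_i,\epsilon_i)$ are independent and $d$ is fixed. Nonrandom $x_i$ are allowed. Fix $K\ge2$ and $\kappa_1,\kappa_2\in(0,\infty]$.

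**(A.1)** The smallest eigenvalue of $n^{-1}\sum_i\mathbf E x_ix_i'$ is at least $1/K$.

**(A.2)** $\mathbf E(x_i\epsilon_i)=0$ for each $i$.

**(A.3)** $n^{-1}\sum_i\mathbf E[\exp\{(\|x_i\|/K)^{\kappa_1}\}+\exp\{(|\epsilon_i|/K)^{\kappa_2}\}]\le K$. An infinite exponent means that the variable is bounded by $K$, and its term is then read as one.

**(A.4)** Given $x_i$, the law of $\epsilon_i$ dominates $1/K$ times Lebesgue measure on an interval of length $1/K$ in $[-K,K]$. The interval may depend on $i$ and measurably on $x_i$.

Put
$$L_n=(\log n)^{1/\kappa_1+1/\kappa_2}.$$
Thus $L_n=1$ for bounded data. With bounded regressors, $L_n^2=\log n$ for sub-Gaussian errors and $L_n^2=(\log n)^2$ for sub-exponential errors.

Assumption (A.2) covers fixed designs with arbitrary centred errors. It also covers iid observations under a misspecified model, with $\beta$ the projection parameter. Assumption (A.4) takes the place of Cramér's condition and is stronger than it. The one-sample problem and the two-sample problem with unequal distributions are special cases.

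Throughout, $c$, $C$ and $n_0$ denote positive constants depending only on $(d,K,\kappa_1,\kappa_2)$. Their values may change between occurrences.

## 4 Impossibility of calibration at smaller levels

A coin toss is an exactly calibrated test, so an impossibility statement must concern where a test rejects, or its power. It is enough to consider the location model $y_i=\theta+\epsilon_i$ with iid errors, $\theta_0=0$ and $\kappa_1=\infty$.

**Theorem 4.1.** *Let $K$ be sufficiently large, depending on $\kappa_2$. Let $\varphi$ be a possibly randomized test whose null rejection probability is at most $2\alpha$ for every error law satisfying (A.2)–(A.4).*

*(a) Let $\kappa_2=\kappa<\infty$. If $\theta=0$ and the error density is proportional to $\exp(-|\epsilon|^\kappa)$, then for $n\ge n_0$,*
$$\mathbf E[\varphi\,\mathbf 1\{\bar y\ge C/L_n\}]\le8\alpha/n .$$

*(b) Let $\kappa_2=\infty$. If $|\theta|\le1$ and the errors are uniform on $[-1,1]$, the power of $\varphi$ is at most $2^{n+1}\alpha$.*

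**Remark 4.1.** Suppose that a test spends a fixed fraction of its null rejection probability on samples with $\sqrt n\,\bar y\ge cz_\alpha$. Our tests do so, by Theorem 5.2(b). By part (a), once $\log(1/\alpha)$ exceeds a large multiple of $n/L_n^2$, such a test is either invalid for some error law or conservative by a factor of order $n$ for another. For $\kappa=2$ the latter law is Gaussian. For bounded errors, part (b) shows that at level $3^{-n}$ no valid test has power against these fixed alternatives.

## 5 The tilted perturbation bootstrap and its higher order properties

### 5.1 Motivation for tilting

At an exponentially small level, false rejections come from atypical samples. Given a false rejection, the empirical distribution of the residuals is generally inconsistent for the error distribution. A bootstrap built on that distribution therefore uses the wrong population on the samples that determine its level.

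For the statistic (2.1), the samples responsible for false rejections look like draws from $(1+\lambda'x\epsilon)\,dP$, where $P$ is the true law. On these samples $\hat\lambda$ estimates $\lambda$, and the weights $w_i$ undo the distortion. The tilted empirical distribution thus estimates $P$ even conditionally on the rare event. The results below make this heuristic precise.

### 5.2 Results for one coefficient

**Theorem 5.1.** *Let (A.1)–(A.4) and $H_0$ hold, and let $\hat p$ be $\hat p^B$ or $\hat p^A$. For $n\ge n_0$ and*
$$\exp(-cn/L_n^2)\le\alpha\le1/3,\tag{5.1}$$
*we have*
$$\left|\frac{\mathbf P(\hat p\le\alpha)}\alpha-1\right|\le C\frac{\sqrt{\log(1/\alpha)}}{n^{3/2}} .$$
*In particular, the relative error is $O(n^{-1})$ uniformly over (5.1).*

Let $T_n(\theta_0)$ be the least squares $t$-statistic with the Eicker–White standard error.

**Theorem 5.2.** *Let (A.1)–(A.4) hold, let $n\ge n_0$, and let $\hat p$ be either p-value.*

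*(a) With probability at least $1-Cn^{-2}$, simultaneously for all $\theta_0$ with $|\theta_0-\theta|\le c/L_n$ and $T_n(\theta_0)\ge1$,*
$$|\bar\Phi^{-1}(\hat p(\theta_0))-T_n(\theta_0)|\le C\,T_n(\theta_0)^2/\sqrt n .$$

*(b) Under $H_0$ and (5.1),*
$$\mathbf P\{\hat p\le\alpha,\ \sqrt n(\hat\theta-\theta_0)<cz_\alpha\}\le C\alpha/n^2 .$$

**Remark 5.1.** Empirical likelihood alone does not have this accuracy. Take the location model with bounded iid errors, unit variance and moments $\mu_3,\mu_4$. If $x/\sqrt n$ tends to a small $\rho>0$, Lemma 6.6(b) and a Taylor expansion of (6.5) give
$$\frac{\mathbf P(R\ge x)}{\bar\Phi(x)}\to1-\frac{\mu_3}6\rho+\Big(\frac{\mu_4}4-\frac{\mu_3^2}6\Big)\rho^2+O(\rho^3).$$
This limit differs from one. Its coefficients reproduce the known mean $-\mu_3/(6\sqrt n)$ of $R$ and one half of the known Bartlett constant $\mu_4/2-\mu_3^2/3$.

**Remark 5.2.** The floor in (2.2) and (2.4) is inactive on the event $\mathcal G$ in the proof of Theorem 5.1. For bounded data, the proof of Lemma 6.1 gives $\mathbf P(\mathcal G^c)\le e^{-cn}$. The theorem then holds without the floor, with a smaller $c$.

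### 5.3 Results for $p>n$

A two-sided test of level $\alpha$ rejects if the p-value for $(y,\theta_0)$ or for $(-y,-\theta_0)$ is at most $\alpha/2$. A confidence set consists of the values $\theta_0$ that are not rejected.

Suppose there are $p$ covariates. Let $\mathcal A$ be a nonrandom set of at most $d-1$ of them, and let $\theta_j$ be the coefficient of covariate $j$ in the regression on $\mathcal A\cup\{j\}$. If $\mathcal A$ is the active set of a correctly specified model, then $\theta_j=\beta_j$. For iid observations, the $\theta_j$ remain meaningful as projection parameters when there are further signals outside $\mathcal A$.

**Corollary 5.1.** *Let $n\ge n_0$, $\alpha\le1/2$ and $\log(2p/\alpha)\le cn/L_n^2$.*

*(a) Suppose that these $p$ regressions satisfy (A.1)–(A.4). Let $\hat{\mathcal A}$ be any selected set, for example the Alasso support. Let $I_j$ be the confidence set of level $1-\alpha/p$ computed in the regression on $\hat{\mathcal A}\cup\{j\}$. Then*
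$$\mathbf P(\theta_j\in I_j\text{ for all }j\le p)\ge1-\alpha(1+C/n)-\mathbf P(\hat{\mathcal A}\ne\mathcal A).$$
*If $\mathcal A$ itself is used, the expected number of sets that miss their target is $\alpha\{1+O(n^{-1})\}$.*

*(b) For $p$ independent regressions satisfying (A.1)–(A.4) and their null hypotheses, two-sided tests at level $1-(1-\alpha)^{1/p}$ have familywise error rate $\alpha\{1+O(n^{-1})\}$.*

## 6 Proofs

### 6.1 Notations

We take $n$ large and, by translation, $\beta=0$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. Write $Z=(x,\epsilon)$ and $\xi=x\epsilon$. Let $P_i$ be the law of $Z_i$, let $\bar P=n^{-1}\sum P_i$, and let $\mathbb P_n$ be the empirical law. The empirical law of $(x_i,\epsilon_i-x_i'\Delta)$ is $\mathbb P_n^\Delta$. We write $Qf=\int f\,dQ$ and
$$\mathcal L_Q(\lambda,\eta)=Q\log\{1+\lambda'x(\epsilon-z'\eta)\},\qquad F_Q(\eta)=\sup_\lambda\mathcal L_Q(\lambda,\eta).$$
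Under $H_0$ we have $\ell\le\ell_0:=nF_{\mathbb P_n}(0)$.

For $\vartheta=(\mu,t,b,\eta)\in\mathbb R^d\times\mathbb R\times\mathbb R^{d-1}\times\mathbb R^{d-1}$, put
$$v=(1,b')',\quad a=v'x,\quad e=\epsilon-z'\eta,\quad u=tae,\quad w=\frac1{1+u},$$
$$\psi(Z;\vartheta)=\Big(\frac{\xi}{1+\mu'\xi},\ wex,\ waz\Big).$$
The first block defines the maximizer $\mu$ at $\eta=0$. The other two define the saddle point $(tv,\eta)$.

Let $h(Z;\vartheta)$ be the finite list consisting of $\psi$, $xx'$, the integrands in the proof of Lemma 6.2(c), and the derivatives of $\log(1+\mu'\xi)$ in $\mu$ up to order four. These involve polynomials and functions such as $1/(1+u)$, whose arguments will lie in $[-1/2,1/2]$. We modify the latter functions outside that interval to be smooth and compactly supported. Then $h$ depends only on $d$, and all its derivatives have polynomial growth. Put $m=2d+8$, and let $Y(Z;\vartheta)\in\mathbb R^{m'}$ list the $\vartheta$-derivatives of $h$ of orders $0,\dots,m$.

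We use conditions that both the sample and the bootstrap sample will satisfy.

**(M1)** $P_i\xi=0$ for all $i$.

**(M2)** The bound (A.3) holds.

**(M3)** $\bar Pxx'$ and $\bar P\xi\xi'$ have smallest eigenvalues at least $1/K$.

**(M4)** Let $f=\gamma'Y(\cdot\,;\vartheta)$ with $\|\gamma\|\le n^m$ and $\|\vartheta\|\le n$. Suppose that $\|\nu\|\ge1/n$ and $|\partial_\epsilon f-\nu'x|\le\|\nu\|/K$ on $\mathcal Z_K=\{\|x\|\le K,|\epsilon|\le K\}$. Then
$$\frac1n\sum_i\inf_{s\in\mathbb R}P_i\Big\{Z\in\mathcal Z_K:\ |e^{\mathrm if(Z)}-e^{\mathrm is}|\ge\frac{\|\nu\|\wedge1}K\Big\}\ge\frac1K .$$

A single law satisfies a condition if $n$ independent draws from it do. The conditions weaken as $K$ increases.

Put $C_0=1+1/\kappa_1+1/\kappa_2$ and $D=m+d(C_0+1)$. Choose $M_j=C(\log n)^{1/\kappa_j}\ge K$ so that $\mathcal Z=\{\|x\|\le M_1,|\epsilon|\le M_2\}$ satisfies
$$\sum_iP_i[(1+\|\xi\|^2)\mathbf 1_{\mathcal Z^c}]\le n^{-D}.\tag{6.1}$$
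Let $L=M_1M_2\asymp L_n$ and $r=c_*/L$, where $c_*$ is a sufficiently small constant.

For $\|\lambda\|\le r$, let $\mathbf Q_\lambda$ be the product law with marginals proportional to $(1+\lambda'\xi)\mathbf 1_{\mathcal Z}P_i$, and let $\mathbf E_\lambda$ be its expectation. By (M1) and (6.1), the product of the normalizing constants is $1+O(n^{-D})$.

Solving $d+1$ linear equations gives a probability law $\tilde P=(1+o_0+o_1'\xi)\mathbf 1_{\mathcal Z}\bar P$ with $\tilde P\xi=0$ and $o_0,o_1=O(n^{-D})$. If $\bar P(\mathcal Z)=1$, then $\tilde P=\bar P$. Put
$$P^\lambda=(1+\lambda'\xi)\tilde P .$$
This is within $O(n^{-D})$, in total variation, of the average marginal of $\mathbf Q_\lambda$.

### 6.2 Preliminary Lemmas

**Lemma 6.1.** *(a) Under (M1)–(M3) there are constants $K',c_0$, not depending on $c_*$, with the following property. Uniformly in $\|\lambda\|\le r$, outside an event of negligible $\mathbf Q_\lambda$-probability, $\|\mathbb P_n\xi\|\le K'r$ and every $\mathbb P_n^\Delta$ with $\|\Delta\|\le c_0/L$ satisfies (M2) and (M3) with constant $K'$.*

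*(b) Assumptions (A.1)–(A.4) imply (M1)–(M4), with a larger $K$. Under these assumptions, (M4) can be added to the conclusion of (a).*

**Proof.** (a) On $\mathcal Z$, the $i$th marginal of $\mathbf Q_\lambda$ has $P_i$-density in $[1/3,2]$. With a sufficiently large constant in place of $K$, the integrand in (A.3) is at most $n^{1/4}$ on $\mathcal Z$. So are $\|x\|^2$ and $\|\xi\|^2$. Hoeffding's inequality gives (M2) and (M3) for $\mathbb P_n$, with a larger constant. It also gives $\|\mathbb P_n\xi-P^\lambda\xi\|\le r$, and $\|P^\lambda\xi\|\le Cr$. The shift $\Delta$ moves each $\epsilon_i$ by at most one and changes $\mathbb P_n\xi\xi'$ by $O(c_0)$.

(b) By (A.4), $\mathbf E(\epsilon_i^2\mid x_i)\ge c$, which gives (M3). By (A.1) and (A.3), there are $K_1\ge K$ and $c'>0$ such that
$$\bar P(\|x\|\le K_1,\ |\nu'x|\ge c'\|\nu\|)\ge c'\quad\text{for all }\nu.$$
Let $f$ be any smooth function with $|\partial_\epsilon f-\nu'x|\le c'\|\nu\|/2$ on $\mathcal Z_{K_1}$. For $x$ in the displayed event, $f$ is monotone on the interval in (A.4), with slope of exact order $\|\nu\|$. It crosses $O(1+\|\nu\|)$ periods. Hence the part of the interval on which $|e^{\mathrm if}-e^{\mathrm is}|<c''(\|\nu\|\wedge1)$ has length $O(c'')$. For small $c''$,
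$$\frac1n\sum_i\inf_sP_i\{Z\in\mathcal Z_{K_1}:|e^{\mathrm if(Z)}-e^{\mathrm is}|\ge c''(\|\nu\|\wedge1)\}\ge c''.\tag{6.2}$$
This proves (M4).

Now let $f$ satisfy the hypothesis of (M4) with $K'\ge\max(K_1+1,2/c')$. Then (6.2) applies to $f(x,\epsilon-x'\Delta)$. For fixed $(\gamma,\vartheta,\nu,\Delta,s)$, at least a fraction $c''/4$ of the sample lies in the corresponding event, except with $\mathbf Q_\lambda$-probability $e^{-cn}$. On $\mathcal Z_{K_1}$ the functions are $n^C$-Lipschitz in the parameters, and $\nu$ enters the event only through $\|\nu\|\wedge1\ge1/n$. A net of $n^C$ permitted parameter values extends the conclusion to all of them, with $c''/2$ inside the event. Enlarging $K'$ finishes the proof. ∎

Call a law $Q$ *admissible* if it is supported on $\{\|x\|\le M_1,|\epsilon|\le2M_2\}$, satisfies (M2) and (M3) with $K'$, and has $\|Q\xi\|\le c_1/L$. The constant $c_1$ is fixed in the next lemma. We take $K'$ large and then $c_*$ small, so that every $P^\lambda$ is admissible, as is $\mathbb P_n$ on the event of Lemma 6.1. Put $b_Q=-(Qzz')^{-1}Qzx_1$.

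A functional of admissible laws is *regular* if it has the form $\mathsf G(\vartheta(Q),Qh(\cdot\,;\vartheta(Q)))$, with $\vartheta(Q)$ as below. Here $\mathsf G$ and its derivatives up to order $m+5$ must be bounded by constants on a fixed neighbourhood of the attained arguments.

**Lemma 6.2.** *If $c_1$ is small, the following hold for admissible $Q$.*

*(a) The map $\vartheta\mapsto Q\psi$ is bi-Lipschitz on a ball of constant radius about $(0,0,b_Q,0)$. It has a root $\vartheta(Q)$ within $C\|Q\xi\|$ of the centre.*

*(b) At this root, $\eta$ is the unique minimizer of $F_Q$, and $tv$ is the unique maximizer of $\mathcal L_Q(\cdot,\eta)$.*

*(c) There are regular functionals $\tau=(\rho,\zeta')'\in\mathbb R^d$ and $\Gamma$ with $\min F_Q=\rho^2/2$ and $F_Q(0)=\|\tau\|^2/2$.*

*(d) If $Q=\mathbb P_n$ and $\theta_0=0$, then $R=\sqrt n\rho$ and $T_n=R\{1+O(|\rho|)\}$. If also $R\ne0$, then $\hat\theta/\rho\asymp1$ and $R^\dagger=R+\Gamma/\sqrt n$.*

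**Proof.** (a) We use the following row-operation identity. If a $d\times(d-1)$ matrix $B_0$ has lower block $W$ and $v'B_0=0$, then
$$\det[q,B_0]=(v'q)\det W\quad\text{for every }q\in\mathbb R^d.\tag{6.3}$$
At the centre, $Q\psi=(Q\xi,Q\xi,0)$. The Jacobian in the variables $\mu$, $(t,\eta)$, $b$ is block triangular. Its diagonal blocks are
$$-Q\xi\xi',\qquad-[(Q\xi\xi')v,\ Qxz'],\qquad Qzz'.$$
They have bounded inverses by (M3) and (6.3). Second derivatives are bounded by (M2). The quantitative inverse function theorem gives (a). For small $c_1$, the modification of $h$ is inactive at the root.

(b) With $w=1/(1+\lambda'xe)$, differentiation gives
$$\nabla^2\mathcal L_Q=-\begin{pmatrix}J&B\\B'&E\end{pmatrix},$$
where $J=Q[w^2e^2xx']$, $B=Q[w^2xz']$ and $E=Q[w^2(\lambda'x)^2zz']$. Put $H=B'J^{-1}B-E$.

Fix a small $c_2$ and take $c_1$ much smaller. For $\|\eta\|\le c_2/L$, the inverse function theorem gives a stationary point in $\lambda$ of size $O(c_2/L)$. By strict concavity it is the unique maximizer. On this ball $\nabla^2F_Q=H$, which is within $O(c_2)$ of the positive definite matrix $(Qzx')(Q\xi\xi')^{-1}(Qxz')$. The root in (a) is a stationary point of $F_Q$, hence its unique minimizer on the ball. Also $F_Q(0)\le C(c_1/L)^2$.

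For $\|\eta\|\ge c_2/L$, take
$$\lambda=-s(0,\eta')'/\|\eta\|,\qquad s=\frac{c'c_2}{L(1+\|\eta\|)},$$
with $c'$ small. Then $\lambda'xe\ge-1/2$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,
$$F_Q(\eta)\ge s(c\|\eta\|-\|Q\xi\|)-Cs^2(1+\|\eta\|)^2\ge c''(c_2/L)^2>F_Q(0).$$
Thus the minimizer is global.

(c) From now on all matrices are evaluated at the saddle point. Define
$$k_1(u)=\frac{\log(1+u)}{u(1+u)},\qquad k_2(u)=\frac2{u^2}\Big\{\log(1+u)-\frac u{1+u}\Big\},\qquad s_j=Q[a^2e^2k_j(u)].$$
Both functions are smooth and equal one at zero, and $s_j\asymp1$. As $Q[uw]=0$, we have $\min F_Q=t^2s_2/2$. Set $\rho=t\sqrt{s_2}$.

Let $A(s)$, $0\le s\le1$, be the Hessian of $\mathcal L_Q$ along the segment from $(tv,\eta)$ to $(\mu,0)$. Put $\bar A=\int_0^1A(s)\,ds$ and $\tilde A=2\int_0^1(1-s)A(s)\,ds$. Both are $Q$-integrals of smooth functions of $(Z,\vartheta)$. The $\lambda$-gradient vanishes at both ends of the segment, so its increment is $-N\eta$, where
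$$N=\begin{pmatrix}-\bar A_{\lambda\lambda}^{-1}\bar A_{\lambda\eta}\\ I\end{pmatrix}.$$
The full gradient vanishes at the initial point. Taylor's formula therefore gives
$$F_Q(0)-\min F_Q=\tfrac12\eta'\bar H\eta,\qquad\bar H=N'\tilde AN.\tag{6.4}$$
We have $\bar H=H+O(c_1)$, and $\bar H=H$ when $\eta=0$. Set $\zeta=\bar H^{1/2}\eta$.

Next put $B_0=Q[wxz']$, $W=Q[wzz']$ and
$$g=\frac{(s_2\det J\det H)^{1/2}}{s_1\det W},\qquad\Gamma=-\frac{\log g}\rho.\tag{6.5}$$
We must show that $\Gamma$ is regular despite the division by $\rho$. Write $\equiv$ for equality up to $t$ times a regular functional. Dividing differences of integrands by $u=tae$ shows that
$$s_1\equiv s_2\equiv v'Jv,\qquad B\equiv B_0,\qquad E\equiv0.$$
The third estimating equation says that $v'B_0=0$. Hence $[Jv,B_0]'J^{-1}[Jv,B_0]$ is block diagonal. Taking its determinant and using (6.3) gives
$$\det J\,\det(B_0'J^{-1}B_0)=(v'Jv)(\det W)^2 .$$
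Thus $g\equiv1$, and $\Gamma$ extends to a regular functional.

(d) The estimating equations give $Q[xe]=tQ[xae^2w]$ and $Q[az]=O(t)$. Thus $b=b_Q+O(t)$, and the least squares residual is $e-x'O(t)$. The first row of $(Qxx')^{-1}$ is $c^{11}(1,b_Q')$ with $c^{11}\asymp1$. It follows that $\hat\theta=c^{11}ts_2\{1+O(t)\}$, and that its Eicker–White standard error is $c^{11}(s_2/n)^{1/2}\{1+O(t)\}$. This proves the claims on $R$, $T_n$ and $\hat\theta$. Finally $(w-1)\log w=u^2k_1(u)$ and $\hat\lambda_1=t$, so $R/U=g$. ∎

Lemmas 6.3–6.6 assume (M1)–(M4) and $\theta_0=0$. Put $\tau_\lambda=\tau(P^\lambda)$ and $v_0=(1,b_{\tilde P}')'$. The next identity explains the form of (2.3).

**Lemma 6.3.** *The map $\lambda\mapsto\tau_\lambda$ is a diffeomorphism from $\{\|\lambda\|\le r\}$ onto a set containing $\{\|\tau\|\le cr\}$. It and its inverse have bounded derivatives. At $\lambda=tv_0$ we have $\vartheta(P^\lambda)=(\lambda,t,b_{\tilde P},0)$, $\zeta=0$, and*
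$$|\det(\partial\tau_\lambda/\partial\lambda)|=(\det J)^{1/2}/g.\tag{6.6}$$

**Proof.** Let $Q=P^{tv_0}$. At the stated value of $\vartheta$ we have $wQ=\tilde P$, so $Q\psi=0$.

Move $\lambda$ in a direction $\Delta$. The measure changes at rate $(\Delta'\xi)wQ$. Let dots denote the resulting derivatives, and let $l=tv$ be the multiplier. Differentiate $Q[wex]=0$ and $Q[w(l'x)z]=0$, using $uw^2=w-w^2$. This gives
$$J\Delta-J\dot l-B\dot\eta=0,\qquad(B_0-B)'\Delta+B'\dot l+E\dot\eta=0 .$$
Eliminating $\dot l$ yields $H\dot\eta=B_0'\Delta$. Since $\eta=0$, we get $\dot\zeta=H^{-1/2}B_0'\Delta$.

By stationarity, $\rho\dot\rho=q'\Delta$ with $q=Q[w\xi\log(1+u)]$, and $v_0'q=ts_1$. By (6.3), the absolute determinant for $t\ne0$ is
$$\frac{|t|s_1\det W}{|\rho|(\det H)^{1/2}}=\frac{(\det J)^{1/2}}g .$$
Continuity extends this to $t=0$. The remaining claims follow from $\tau_0=0$ and the inverse function theorem. ∎

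Call an event $\mathcal G$ *good* if $\mathbf Q_\lambda(\mathcal G^c)$ is negligible uniformly in $\|\lambda\|\le r$, and if on $\mathcal G$ all $Z_i$ lie in $\mathcal Z$ and $\mathbb P_n$ is admissible. Good events exist by Lemma 6.1. Define
$$\Lambda_\lambda=\prod_i(1+\lambda'\xi_i)_+,\qquad\mathcal M=\int_{\|\lambda\|\le r}\Lambda_\lambda\,d\lambda .$$
For every event $\mathcal E$, Fubini's theorem gives
$$\mathbf P(\mathcal E)=\int_{\|\lambda\|\le r}\mathbf E[\Lambda_\lambda\mathbf 1_{\mathcal E}/\mathcal M]\,d\lambda.\tag{6.7}$$
On $\mathcal Z^n$, the measure $\Lambda_\lambda\mathbf P$ equals $\{1+O(n^{-D})\}\mathbf Q_\lambda$. Its mass outside $\mathcal Z^n$ is $O(n^{-D})$, by (6.1) and the bound $P_i(1+\lambda'\xi)_+\le1+P_i[\|\xi\|\mathbf 1_{\mathcal Z^c}]$.

**Lemma 6.4.** *For a good event $\mathcal G$ and $0\le s\le cnr^2$,*
$$\mathbf P(\ell_0\ge s)\le n^Ce^{-s},\qquad\mathbf P(\mathcal G^c,\ \ell_0\ge s)\le Cn^{-5}e^{-s}.$$

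**Proof.** Except with probability $Ce^{-cn}$,
$$\max_i\|\xi_i\|\le n^{C_0},\qquad\inf_{\|\nu\|=1}\mathbb P_n\{(\nu'\xi)^2\wedge1\}\ge c.\tag{6.8}$$
The first bound follows from (M2). For the second, restrict $Z$ to a large fixed box and use (M2), (M3), Hoeffding's inequality and a finite net.

Assume (6.8). Let $\lambda^\circ$ maximize $\sum\log(1+\lambda'\xi_i)$ over the ball, and put $u_i=\xi_i'\lambda^\circ$. If $\lambda^\circ$ is interior, the maximum is $\ell_0$ by concavity. Otherwise the radial derivative $\sum u_i/(1+u_i)$ is nonnegative, and the maximum is at least
$$\sum_i\Big\{\log(1+u_i)-\frac{u_i}{1+u_i}\Big\}\ge c\sum_i(u_i^2\wedge1)\ge cnr^2 .$$

We now use the shrinking argument of Blum and Kalai (1999). For $\|\nu\|\le n^{-C_0}$, the point $\lambda=(1-1/n)\lambda^\circ+\nu/n$ lies in the ball and satisfies $1+\lambda'\xi_i\ge(1-1/n)(1+u_i)$. Therefore
$$\mathcal M\ge cn^{-d(C_0+1)}\exp\{\ell_0\wedge cnr^2\}.$$
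Insert this in (6.7), and use $\mathbf E\Lambda_\lambda\le2$ and $\mathbf E[\Lambda_\lambda\mathbf 1_{\mathcal G^c}]=O(n^{-D})$. ∎

The next lemma is an Edgeworth expansion under $\mathbf Q_\lambda$. We give the proof because the covariance matrix of $Y$ may be singular and the bootstrap law is discrete. A polynomial has *parity $j$* if it is even for even $j$ and odd for odd $j$.

**Lemma 6.5.** *Let $\tilde\Gamma,\Psi_0,\Psi_1$ be regular, with $\Psi_0\ge c$. At $\mathbb P_n$ put*
$$\hat\tau=(\rho+\tilde\Gamma/n,\zeta')',\qquad\hat\Psi=\Psi_0+\Psi_1/n .$$
*For a good event $\mathcal G$, uniformly over $\|\lambda\|\le r$ and rectangles $\mathcal R\subset\mathbb R^d$,*
$$\mathbf E_\lambda\big[\mathbf 1_{\mathcal G}\hat\Psi\,\mathbf 1\{\sqrt n(\hat\tau-\tau_\lambda)\in\mathcal R\}\big]=\sum_{j=0}^{m-1}n^{-j/2}\int_{\mathcal R}p_j(\lambda,\mathbf u)\phi_{\Sigma_\lambda}(\mathbf u)\,d\mathbf u+O(n^{-m/4}).$$
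*Here $\phi_{\Sigma_\lambda}$ is a centred Normal density with $\Sigma_\lambda\ge cI$, $p_0=\Psi_0(P^\lambda)$, and $p_j$ is a polynomial in $\mathbf u$ of bounded degree and parity $j$. The coefficients and $\Sigma_\lambda$ are bounded together with their first three $\lambda$-derivatives.*

**Proof.** Let $\delta>0$ be sufficiently small, depending on $d$. Write $\vartheta_\lambda=\vartheta(P^\lambda)$, $Y=Y(\cdot\,;\vartheta_\lambda)$ and
$$S=n^{-1/2}\sum_i\{Y(Z_i)-\mathbf E_\lambda Y(Z_i)\}.$$
On $\mathcal Z$, $Y$ is bounded by a constant times a power of $\log n$. Hence $\mathbf Q_\lambda(\|S\|>n^\delta)$ is negligible. The averaged cumulants of the $Y(Z_i)$ and their $\lambda$-derivatives are bounded, by (M2) and Hölder's inequality.

*Step 1: polynomial approximation.* We follow Bhattacharya and Ghosh (1978). Replace $(\mathbb P_n-P^\lambda)h(\cdot\,;\vartheta)$ by its Taylor polynomial of degree $m$ at $\vartheta_\lambda$. Its coefficients are determined by
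$$s=(\mathbb P_n-P^\lambda)Y=S/\sqrt n+O(n^{1-D}).$$
By the implicit function theorem, the resulting equation has a root that is smooth in $(\lambda,s)$. By Lemma 6.2(a), this root differs from $\vartheta(\mathbb P_n)$ by $O(\|s\|^{m+1})$.

Consequently, on $\mathcal G\cap\{\|S\|\le n^\delta\}$, the quantities $\sqrt n(\hat\tau-\tau_\lambda)$ and $\hat\Psi$ are within $n^{-m/3}$ of polynomials
$$V(S)=A_\lambda S+\sum_{j=1}^{m-1}n^{-j/2}V_j(S),\qquad\Pi(S)=\Psi_0(P^\lambda)+\sum_{j=1}^{m-1}n^{-j/2}\Pi_j(S).$$
The polynomial $V_j$ has degree at most $j+1$ and parity $j+1$. The polynomial $\Pi_j$ has degree at most $j$ and parity $j$.

At $\lambda=0$ we have $t=\eta=0$, and the second block of $\psi$ is $\xi$. The triangular Jacobian in Lemma 6.2(a) then shows that
$$A_0Y(Z;\vartheta_0)=A^\circ\xi\tag{6.9}$$
identically in $Z$, for a bounded matrix $A^\circ$ with bounded inverse. Hence $\Sigma_\lambda=\operatorname{Cov}_\lambda(A_\lambda S)\ge cI$ for small $c_*$.

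*Step 2: localization in frequency.* Let $0\le\chi\le1$ be a smooth cutoff at scale $n^\delta$, equal to one for $\|s\|\le n^\delta$ and zero for $\|s\|\ge2n^\delta$. Put $f_\omega=\chi\Pi e^{\mathrm i\omega'V}$. Fourier inversion gives
$$\mathbf E_\lambda f_\omega(S)=(2\pi)^{-m'}\int\hat f_\omega(\gamma)\,\mathbf E_\lambda e^{\mathrm i\gamma'S}\,d\gamma.\tag{6.10}$$
On the support of $\chi$, we have $\nabla V=A_\lambda+O(n^{\delta-1/2})$, and higher derivatives of $V$ are $O(n^{-1/2})$. Outside the set
$$\|\gamma-A_\lambda'\omega\|\le n^{\delta/2}+n^{-1/4}\|\omega\|,\tag{6.11}$$
the phase $\omega'V(s)-\gamma's$ therefore has gradient of size at least $\|\gamma-A_\lambda'\omega\|/2$. Repeated integration by parts gives
$$|\hat f_\omega(\gamma)|\le C_jn^{m'\delta}\|\gamma-A_\lambda'\omega\|^{-j}\quad\text{for every }j.$$
For $\|\omega\|\le n^m$, we may thus restrict (6.10) to (6.11) with negligible error. This remains true with an additional polynomial factor in $\gamma$.

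*Step 3: high frequencies.* Let $n^\delta<\|\omega\|\le n^m$, and let $\gamma$ satisfy (6.11). Put $f=\gamma'Y/\sqrt n$ and $\nu=(A^\circ)'\omega/\sqrt n$. By (6.9),
$$|\partial_\epsilon f-\nu'x|\le C\{r+o(1)\}\|\nu\|\quad\text{on }\mathcal Z_K.$$
So (M4) applies. Since $1-|\mathbf Ee^{\mathrm if}|=\frac12\inf_s\mathbf E|e^{\mathrm if}-e^{\mathrm is}|^2$, and the tilted densities are at least $1/3$ on $\mathcal Z_K$, we obtain
$$|\mathbf E_\lambda e^{\mathrm i\gamma'S}|\le\exp\{-cn(\|\nu\|^2\wedge1)\}\le\exp(-cn^{2\delta}).$$
Thus (6.10) is negligible at these frequencies.

*Step 4: low frequencies.* Let $\|\omega\|\le n^\delta$, so that $\|\gamma\|\le Cn^\delta$ on (6.11). Taylor expansion of the logarithm of each characteristic function gives
$$\mathbf E_\lambda e^{\mathrm i\gamma'S}=e^{-\gamma'\Omega\gamma/2}\sum_{j<m}n^{-j/2}\mathcal P_j(\mathrm i\gamma)+O(n^{-m/2+C\delta}).$$
Here $\Omega=\operatorname{Cov}_\lambda S$, $\mathcal P_0=1$, and $\mathcal P_j$ has parity $j$. The constant in the exponent depends only on $d$.

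Substitution in (6.10) gives $\sum_jn^{-j/2}\mathbf E[(\mathcal P_j(\nabla)f_\omega)(\mathsf N)]$, with $\mathsf N\sim N(0,\Omega)$. Expand $\exp\{\mathrm i\omega'(V(\mathsf N)-A_\lambda\mathsf N)\}$ in powers of $n^{-1/2}$ and remove $\chi$. The total error is $O(n^{-m/3})$.

The coefficient of $n^{-j/2}$ is the expectation of $e^{\mathrm i\omega'A_\lambda\mathsf N}$ times a polynomial of joint parity $j$ in $(\mathrm i\omega,\mathsf N)$. Gaussian integration turns it into $e^{-\omega'\Sigma_\lambda\omega/2}$ times a polynomial of parity $j$ in $\mathrm i\omega$. Define $p_j\phi_{\Sigma_\lambda}$ as the inverse Fourier transform. No inverse of $\Omega$ occurs, so the coefficients have the stated smoothness.

*Step 5: inversion.* The measure $\mathbf E_\lambda[\chi\Pi\,\mathbf 1\{V\in\cdot\}]$ is positive and supported in a ball of radius $Cn^\delta$. Convolve it and the proposed expansion with $N(0,n^{-m}I)$. By Steps 3 and 4, the resulting densities differ by $O(n^{-m/3+d\delta})$. The smoothed measures therefore differ by $O(n^{-m/3+2d\delta})$ in total variation.

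Enlarging and shrinking $\mathcal R$ by $2n^{-m/3}$ accounts for the smoothing and for the remainder in Step 1. This changes the integral of the expansion by $O(n^{-m/3})$. ∎

**Lemma 6.6.** *(a) Let $\tilde\Gamma$ be regular and agree with $\Gamma$ at all $P^{tv_0}$ with $\|tv_0\|\le r$. For a good event $\mathcal G$ and $x\le c\sqrt n\,r$,*
$$\mathbf P\{\mathcal G,\ R+\tilde\Gamma(\mathbb P_n)/\sqrt n\ge x\}=\bar\Phi(x)\{1+O((1+x_+)n^{-3/2})\}.$$

*(b) Let $|t|\le cr$, let $\rho_t,\Gamma_t$ be the values of $\rho,\Gamma$ at $P^{tv_0}$, and put $x=\sqrt n\rho_t+\Gamma_t/\sqrt n$. Then*
$$\mathbf P(R\ge\sqrt n\rho_t)=\bar\Phi(x)\{1+O((1+x_+)n^{-3/2})\}.$$

**Proof.** (a) Denote the probability by $\pi(x)$, and allow $x=-\infty$. On $\mathcal G$, the function $n^{-1}\log\Lambda_\lambda$ is uniformly strongly concave on the ball and has bounded derivatives. If its maximizer $\mu$ satisfies $\|\mu\|\le r/2$, Laplace's expansion gives
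$$\mathcal M^{-1}=(n/2\pi)^{d/2}e^{-\ell_0}(\det J_0)^{1/2}\{1+\Upsilon/n+O(n^{-2})\}.$$
Here $J_0=\mathbb P_n[\xi\xi'/(1+\mu'\xi)^2]$, and $\Upsilon$ is regular. By Lemma 6.2(c),
$$\ell_0=n\|\hat\tau\|^2/2-\rho\tilde\Gamma-\tilde\Gamma^2/(2n).$$
Thus, with $\phi_d$ the standard Normal density on $\mathbb R^d$,
$$\mathcal M^{-1}=n^{d/2}\phi_d(\sqrt n\hat\tau)\,\hat\Psi\,\{1+O(n^{-2})\},\qquad\Psi_0=(\det J_0)^{1/2}e^{\rho\tilde\Gamma},$$
for a suitable regular $\Psi_1$.

If $\|\mu\|>r/2$, then $\ell_0\ge cnr^2$. Such samples have probability $O(e^{-cnr^2})$ by Lemma 6.4, and $\phi_d(\sqrt n\hat\tau)$ is equally small on them. Put $f(y)=\phi_d(y)\mathbf 1\{y_1\ge x\}$. Then (6.7) gives
$$\pi(x)=\{1+O(n^{-2})\}\,n^{d/2}\int_{\|\lambda\|\le r}\mathbf E_\lambda[\mathbf 1_{\mathcal G}\hat\Psi f(\sqrt n\hat\tau)]\,d\lambda+O(e^{-cnr^2}).\tag{6.12}$$
We choose the constant in the range of $x$ so small that all errors of the form $O(e^{-cnr^2})$ are $O(n^{-2}\phi(x_+))$.

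The function $f$ is a product of unimodal functions. It is therefore a positive mixture of indicators of rectangles, with total mass at most $\phi(x_+)$. Applying Lemma 6.5 in (6.12) costs $O(n^{d/2-m/4}\phi(x_+))=O(n^{-2}\phi(x_+))$.

For $s=\tau_\lambda$ put
$$q_j(s,\mathbf u)=\frac{p_j(\lambda,\mathbf u)\phi_{\Sigma_\lambda}(\mathbf u)}{|\det(\partial\tau_\lambda/\partial\lambda)|},$$
and put $q_j=0$ outside the range of $\tau_\lambda$. After the substitution $y=\sqrt n\tau_\lambda+\mathbf u$, the main term of (6.12) becomes $\int f(y)\mathcal K(y)\,dy$, where
$$\mathcal K(y)=\sum_jn^{-j/2}\int q_j\Big(\frac{y-\mathbf u}{\sqrt n},\mathbf u\Big)\,d\mathbf u .$$
The function $\mathcal K$ is bounded, so we may restrict $y$ to a cube $\|y\|_\infty\le c'\sqrt n\,r$ with $c'$ small.

On this cube, expand each $q_j$ in its first argument about $y/\sqrt n$. Values $\|\mathbf u\|>c'\sqrt n\,r$ contribute negligibly. The terms of order $n^{-1/2}$ are $q_1-\mathbf u'\nabla_sq_0$. They are odd in $\mathbf u$ and integrate to zero. Hence
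$$\mathcal K(y)=g_0(y/\sqrt n)+n^{-1}g_1(y/\sqrt n)+O(n^{-3/2}),$$
where $g_1$ is bounded and Lipschitz, and
$$g_0(\tau_\lambda)=\frac{\Psi_0(P^\lambda)}{|\det(\partial\tau_\lambda/\partial\lambda)|}$$
has three bounded derivatives.

The points $(\rho,0)$ correspond to $\lambda=tv_0$, where $J_0=J$. By (6.5) and (6.6),
$$g_0(\rho,0)=g\,e^{\rho\Gamma}=1 .$$
Now expand in $y_2,\dots,y_d$ and integrate out these variables. The linear term vanishes by symmetry, and the coefficient of $n^{-1}$ is a Lipschitz function of $y_1/\sqrt n$. Writing $a_n$ for its value at zero, we get
$$\pi(x)=\int_x^\infty\phi(y)\Big\{1+\frac{a_n}n+O\Big(\frac{1+|y|}{n^{3/2}}\Big)\Big\}\,dy+O(n^{-2}\phi(x_+)).$$
Since $\pi(-\infty)=\mathbf P(\mathcal G)=1-O(n^{-5})$, we must have $a_n/n=O(n^{-3/2})$. Mills' ratio completes the proof of (a).

(b) By Lemma 6.3, $\Gamma_t=k(\rho_t)$ for a function $k$ with bounded derivatives. Extend $k$ to $\mathbb R$ so that it and its first $m+5$ derivatives stay bounded. Apply (a) with $\tilde\Gamma=k(\rho)$. The map $y\mapsto y+k(y/\sqrt n)/\sqrt n$ is strictly increasing, so the event in (a) is $\mathcal G\cap\{R\ge\sqrt n\rho_t\}$. By Lemma 6.4, the contribution of $\mathcal G^c$ is $O(n^{-5}\phi(x_+))$. ∎

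### 6.3 Proof of Results

**Proof of Proposition 2.1.** The ratio of the two multinomial probabilities at $G$ is $\prod_iw_i^{G_i}$. ∎

**Proof of Theorem 4.1.** (a) Let $P_0$ be the stated error law and $\sigma^2$ its variance. Put
$$M=n^{1/4},\qquad b=\{(\log n)/8\}^{1/\kappa},\qquad I=[-b-1,-b].$$
Then $P_0(I)\ge cn^{-1/4}$. Let $\sigma_M^2=P_0[\epsilon^2\mathbf 1\{|\epsilon|\le M\}]$ and $\bar b=-P_0[\epsilon\mid I]\ge b$. Define
$$f(\epsilon)=\epsilon\mathbf 1\{|\epsilon|\le M\}+\frac{\sigma_M^2}{\bar b}\Big(\frac{\mathbf 1_I(\epsilon)}{P_0(I)}-1\Big).$$
We have $P_0f=P_0[\epsilon f]=0$ and $|f|\le Cn^{1/4}$. Consider the two laws with $P_0$-densities
$$1+n^{-3/4}f\qquad\text{and}\qquad1+n\big[\mathbf 1\{|\epsilon|>M\}-P_0(|\epsilon|>M)\big].$$
Both have mean zero and satisfy (A.3) and (A.4) for large $K$ and $n$. Let $\Lambda^{(1)},\Lambda^{(2)}$ be their sample likelihood ratios with respect to $P_0$.

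Suppose that $\bar y\ge2\sigma^2/b$. If all $|y_i|\le M$, then $\mathbb P_nf\ge\sigma^2/b$, and
$$\log\Lambda^{(1)}\ge n^{1/4}\sigma^2/b-C\ge\log n.$$
Otherwise $\Lambda^{(2)}\ge n/2$, because $P_0(|\epsilon|>M)$ is negligible. Hence
$$\mathbf E[\varphi\mathbf 1\{\bar y\ge2\sigma^2/b\}]\le\frac2n\mathbf E[\varphi(\Lambda^{(1)}+\Lambda^{(2)})]\le\frac{8\alpha}n .$$

(b) The alternative has sample density at most $2^n$ with respect to the null model with errors uniform on $[-2,2]$. ∎

**Proof of Theorem 5.1.** Let $\mathcal G$ be the event on which all $Z_i\in\mathcal Z$ and the conclusions of Lemma 6.1 hold, including (M4). It is good.

On $\mathcal G$, let $\hat P$ put mass $w_i/n$ on $(x_i,e_i)$. The bootstrap sample consists of $n$ independent draws from $\hat P$. This law satisfies (M1). Its density with respect to $\mathbb P_n^\Delta$, for $\Delta=(0,\hat\eta')'$, lies in $[2/3,2]$. Since $\|\Delta\|\le Cr$, it satisfies (M2)–(M4) with constant $2K'$.

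Lemma 6.6 thus applies to the bootstrap sample, with constants that do not depend on $c_*$. We may therefore take $c_*$ so small that $\hat t=\hat\lambda_1=O(r)$ lies in the range of its part (b).

Every atom of $\hat P$ has mass at least $2/(3n)$. By (6.1), no truncation occurs in the bootstrap model, so its centred law $\tilde P$ is $\hat P$. The third estimating equation says that $b_{\hat P}=\hat b$. Tilting $\hat P$ by $\hat\lambda=\hat t\hat v$ cancels the weights $w_i$ and returns the empirical law of $(x_i,e_i)$. That law has the same $\rho$ and $\Gamma$ as $\mathbb P_n$. Write $\tilde R=R+\Gamma(\mathbb P_n)/\sqrt n$, which equals $R^\dagger$ when $R\ne0$. Lemma 6.6(b) gives
$$\mathbf P_*(R(G^*)\ge R)=\bar\Phi(\tilde R)\{1+O((1+\tilde R_+)n^{-3/2})\}\quad\text{on }\mathcal G.\tag{6.13}$$
Also $\bar\Phi(\tilde R)\asymp\bar\Phi(R)$ on $\mathcal G$, so both floors are inactive there.

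Put $x=z_\alpha\ge z_{1/3}>0$. If $\tilde R\le z_{1/3}/2$, both p-values exceed $1/3$. Otherwise (6.13) and Mills' ratio show that both have the form $\bar\Phi(\tilde R+O(n^{-3/2}))$. Hence, on $\mathcal G$,
$$\{\tilde R\ge x+Cn^{-3/2}\}\subset\{\hat p\le\alpha\}\subset\{\tilde R\ge x-Cn^{-3/2}\}.$$
Lemma 6.6(a) now yields
$$\mathbf P(\mathcal G,\ \hat p\le\alpha)=\alpha\{1+O((1+x)n^{-3/2})\}.$$

On any sample, $\hat p\le\alpha$ implies $\bar\Phi(R)\le n\bar\Phi(x)$, and hence $\ell_0\ge(x^2/2-2\log n)_+$. By Lemma 6.4,
$$\mathbf P(\mathcal G^c,\ \hat p\le\alpha)\le Cn^{-3}e^{-x^2/2}\le C\alpha/n^2.\tag{6.14}$$
Since $1+x\asymp\sqrt{\log(1/\alpha)}$ and $r\asymp1/L_n$, the theorem follows. ∎

**Proof of Theorem 5.2.** (a) When $\theta_0$ is tested, the data enter through $\mathbb P_n^\Delta$ with $\Delta=(\theta_0,0')'$. On $\mathcal G$, this law is admissible for all $|\theta_0|\le r$. The fitted residuals correspond to the shift $(\theta_0,\hat\eta')'$, which has size $O(r)$. Thus Lemma 6.2(d) and the proof of (6.13) apply for all such $\theta_0$. For $T_n\ge1$ they give
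$$\bar\Phi^{-1}(\hat p)=R+O(n^{-1/2})=T_n+O(T_n^2/\sqrt n).$$
Finally $\mathbf P(\mathcal G^c)\le Cn^{-5}$.

(b) On $\mathcal G$, rejection implies $R\ge z_\alpha/2$. By Lemma 6.2(d), this implies $\sqrt n(\hat\theta-\theta_0)\ge cz_\alpha$. Now use (6.14). ∎

**Proof of Corollary 5.1.** The two one-sided p-values sum to at least one, so their rejection events are disjoint. By Theorem 5.1, each two-sided test has relative level error $O(n^{-1})$. For (a), sum these probabilities over $j$, and note that on $\{\hat{\mathcal A}=\mathcal A\}$ the sets coincide with those computed from $\mathcal A$. For (b), multiply the acceptance probabilities and use $\alpha\le p\{1-(1-\alpha)^{1/p}\}\le2\alpha$. ∎

## 7 Conclusion

Centring the perturbation weights by tilting gives a bootstrap that remains accurate on the rare samples responsible for false rejections. For a fixed number of regressors and under (A.1)–(A.4), its relative level error is $O(n^{-3/2})$ at fixed levels and $O(n^{-1})$ down to $\exp(-cn/L_n^2)$. For bounded regressors this range has optimal order in the sense of Theorem 4.1. Regressions of growing size and lattice errors are not covered.
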